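# Learning to Control Convex Monotone Systems: Regret $T^{2/3}$, or $\sqrt T$ at a Price Exponential in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Input convex networks with nonnegative weights turn predictive control into a convex program. We ask how many trials it takes to learn an optimal feedback policy when the plant itself has this structure. We consider episodic systems with bounded, observed states, whose dynamics and costs are jointly convex and nondecreasing in the state. The disturbances may be hidden, multiplicative or degenerate. The plant belongs to a known class of $N$ such systems, with horizon $H$ and $d$ control inputs.

We show that the optimal regret exponent is $2/3$ among bounds polynomial in $d$, $H$ and $\ln N$. Regret $\tilde O(T^{2/3})$ over $T$ episodes is achievable against the best of all feedback policies. No smaller exponent is possible, even with known linear dynamics and a single unknown convex cost. In the same sense, an $\varepsilon$-optimal policy takes $\varepsilon^{-3}$ episodes, up to logarithms. The $\sqrt T$ rate of convex bandits and linear quadratic control is achievable at every fixed horizon, up to logarithms, but its constant must grow as $d^{\Omega(H)}$ when $d\ge(4H)^8$. The upper bounds extend to input convex recurrent networks with bounded weights. All results concern samples, not running time.

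## I. Introduction

Buildings, batteries and robots are usually controlled through models fitted to operating data. Those data are expensive, because every trial is run on the real equipment. They are also biased, because the current controller decides which states are visited. A model can fit everything recorded so far and still miss a much better way to operate the plant.

Chen, Shi and Zhang [1] proposed to model such plants by networks that are convex in their inputs. Their weights are nonnegative, so convexity survives when the model is composed with itself over time. They alternated between planning and refitting, and reported good controllers after few rollouts. Convexity explains why each plan is optimal for the fitted model. It does not immediately say whether such a loop can reach the optimum of the plant, or how much data that takes.

In this paper we answer both questions for bounded, fully observed plants that lie in a known class of convex monotone models. Up to factors polynomial in $d$, $H$ and $\ln N$, and logarithms in the base of the exponential, the worst-case regret is

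$$\min\left\{d^{\Theta(H)}\sqrt T,\;\; T^{2/3}\right\}.$$

The upper bound holds for all parameter values. The lower bound holds for $H\ge2$, $d\ge(4H)^8$ and $T\ge d^{3/2}$, with classes of at most $2^{dH}$ systems.

So convexity makes globally optimal control learnable with polynomially many trials, with no assumption that the data cover the optimal trajectories. But the closed-loop problem has a different exponent from the single-shot problem. A feedback policy can profit from a rare sequence of disturbances, provided that it has prepared for that sequence. A learner that does not yet know how to prepare must hedge, and hedging shrinks the signal it is trying to measure.

### A. Related Work

Our starting point is [1], which builds on the input convex networks of [2] and collects data by the aggregation scheme of [3]. Its theorems concern representation. Convex monotone systems with a known model were studied in [4], [5].

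Square-root regret is known for linear quadratic control [6], for continuous-time linear-convex models [7], for classes of bounded eluder dimension [8], and for dynamics that are linear in known features [9]. Ross and Bagnell [11] allow general models, but need an exploration distribution that covers the comparator.

Dong, Yang and Ma [10] show that even single-neuron models lack a polynomial eluder dimension, and that global optimization of neural models can take exponentially many samples. They obtain local optimality for deterministic nonlinear dynamics, and a global $T^{7/8}$ bound for noiseless one-step problems with input concave networks. We obtain global optimality in stochastic closed loop, with the optimal exponent.

The case $H=1$ is bandit convex optimization, where regret $\mathrm{poly}(d)\sqrt T$ is achievable up to logarithms [12]–[14]. Recent lower bounds sharpen its dependence on $d$ [15]. Our lower bound shows that alternating decisions with disturbances changes the dependence on $T$.

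Several tools are borrowed. The separation of online estimation from exploration follows [16], regression on value targets follows [17], and Boltzmann policies are standard [18]. Lemma 1 moves a distribution toward a point and tracks its entropy, as in displacement convexity [19]. Lemma 2 is a variant of Lattimore's level-set exploration [14], which builds on [13].

## II. Closed-Loop Learning with Input Convex Models

Throughout, $c$ and $C$ are positive absolute constants.

### A. Convex systems

Fix a compact convex action set $U\subset\mathbb R^d$ with nonempty interior. Fix compact convex state sets $S_1,\dots,S_H$ of any finite dimension, and an initial state $s_1$. Let $S_{H+1}$ be a single point. A system evolves by

$$s_{h+1}=g_h(s_h,u_h,w_h)\in S_{h+1},$$

where $g_h$ is measurable and the disturbances $w_h$ are independent. Its stage costs are $c_h(s_h,u_h)\in[0,1]$.

**Definition 1.** A function on $S_h$ or $S_h\times U$ is *admissible* if it is continuous, jointly convex, and nondecreasing in the state for the coordinatewise order. A system is *convex* if every $c_h$ and every coordinate of every $g_h(\cdot,\cdot,w)$ is admissible.

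This is the property that the nonnegative weights of [1] enforce. It also covers bounded linear systems with continuous convex costs. To see this, store the state as $(y,-y)$. Two comparable states are then equal, so monotonicity holds trivially.

The learner knows a class $\mathcal F$ of at most $N$ convex systems, where $N\ge2$. It runs the plant for $T$ episodes. At each stage it sees the state, picks an action, and receives a reading $\xi_h\in[0,1]$ with conditional mean $c_h(s_h,u_h)$. It is not shown $w_h$.

Let $J(\pi)$ be the expected total cost of a policy on the plant. Let $J^*$ be its minimum over all randomized, history-dependent policies. If episode $n$ uses the policy $\pi^n$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{n=1}^T\big(J(\pi^n)-J^*\big).$$

For a system $M$, write

$$(\mathcal B^M_hV)(s,u)=c_h(s,u)+\mathbb E\,V(g_h(s,u,w_h)).$$

We omit $M$ for the plant. For a convex system this operator preserves admissibility, by the composition rule for convex functions. So does minimization over $u$. Hence the optimal values $Q_h^*=\mathcal B_hV^*_{h+1}$ and $V_h^*=\min_uQ_h^*$ are admissible, where $V_{H+1}^*=0$. We have $J^*=V_1^*(s_1)$.

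### B. Planning, exploration and refitting

The learner keeps a probability vector $\nu_h$ on $\mathcal F$ for each stage, initially uniform. Each episode has three steps.

1. **Plan.** Set $\hat V_{H+1}=0$. Going backward, set $\hat Q_h=\sum_M\nu_h(M)\,\mathcal B_h^M\hat V_{h+1}$, and obtain $\hat V_h$ by one of the two rules below.
2. **Act** according to that rule.
3. **Refit.** With $Y_h=\xi_h+\hat V_{h+1}(s_{h+1})$, multiply $\nu_h(M)$ by
$$\exp\Big(-\big[(\mathcal B_h^M\hat V_{h+1})(s_h,u_h)-Y_h\big]^2/(2H^2)\Big)$$
and normalize.

**Boltzmann rule.** Let $\lambda$ be the uniform distribution on $U$, and fix $\tau\in(0,1]$. Set

$$\hat V_h(s)=-\tau\ln\int e^{-\hat Q_h(s,u)/\tau}\,\lambda(du).$$

Draw the action from the $\lambda$-density $\pi_h(u|s)=e^{(\hat V_h(s)-\hat Q_h(s,u))/\tau}$. Marginals of log-concave functions are log-concave [20], so $\hat V_h$ is admissible.

**Level-set rule.** We first define a distribution $\mu(\hat f,\Delta)$ for a continuous convex $\hat f$ on $U$ and a number $\Delta>0$. Let $\hat x$ be the minimizer of least norm. Put

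$$K=\Big\{\hat f\le\min\hat f+\tfrac{\Delta}{16d^3}\Big\},\qquad K^+=U\cap\big(\bar x+(1+\tfrac1d)(K-\bar x)\big),$$

where $\bar x$ is the centroid of $K$. Let $r(v)$ be the last point of $K$ on the segment from $\hat x$ to $v$. With probability $1/2$, $\mu(\hat f,\Delta)$ returns $\hat x$. Otherwise it returns $r(v)$, with $v$ uniform on $K^+$.

The rule sets $\hat V_h=\min_u\hat Q_h$. It carries a tolerance $\epsilon$, which equals a parameter $\epsilon_0$ at the start of each episode. At each stage it draws an integer $j\ge0$ with probability $\omega_j\propto2^{-j}(j+1)^{-2}$ and sets $\Delta=2^j\epsilon$. It then draws the action from $\mu(\hat Q_h(s_h,\cdot),\Delta)$ and replaces $\epsilon$ by $\Delta/\Lambda$, where $\Lambda=12\cdot2^{16}d^8$.

Under both rules, $\hat Q_h$ and $\hat V_h$ are admissible and take values in $[0,H+1-h]$. Define the model error and its size along the policy being run:

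$$\delta_h=\hat Q_h-\mathcal B_h\hat V_{h+1},\qquad \mathcal E=\mathbb E^\pi\sum_{h=1}^H\delta_h(s_h,u_h)^2 .$$

Write $\mathcal E^n$ for the value of $\mathcal E$ in episode $n$.

**Proposition 1.** *Suppose that some $M\in\mathcal F$ satisfies $|\mathcal B^M_h\hat V_{h+1}-\mathcal B_h\hat V_{h+1}|\le\eta$ at every stage of every episode. Then*

$$\mathbb E\sum_{n=1}^T\mathcal E^n\le2H^3\ln N+TH\eta^2 .$$

This is the usual guarantee for exponential weights [21], and Appendix A recalls its proof. It controls the error only where the learner has gone.

## III. Sample Efficiency of Input Convex Control

### A. Upper bounds

**Theorem 1 (Achievable regret).** *Let $\mathcal F$ be a class of at most $N$ convex systems that contains the plant.*

*(a) With a suitable $\tau$, the Boltzmann rule has*

$$\mathrm{Reg}(T)\le C\,H^{10/3}(dT)^{2/3}(\ln N)^{1/3}\ln(2dT).$$

*(b) With a suitable $\epsilon_0$, the level-set rule has*

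$$\mathrm{Reg}(T)\le\big(Cd^8H\ln(2dT)\big)^{2H}\sqrt{T\ln N}.$$

Neither bound involves the state dimension, a noise level or a Lipschitz constant. By (a), the policy of a uniformly chosen episode is $\varepsilon$-optimal in expectation after $\tilde O(H^{10}d^2\varepsilon^{-3}\ln N)$ episodes.

Each part rests on a lemma showing that a convex model cannot be accurate on its own data while missing a large improvement.

**Lemma 1.** *For every convex plant and all weights $\nu_h$, the Boltzmann policy satisfies*

$$J(\pi)-J^*\le Hd\tau\ln\frac{25H^2}{\tau}+\frac{11H^5}{\tau^2}\,\mathcal E .$$

**Lemma 2.** *If $f$ and $\hat f$ are continuous and convex on $U$, and $\min f\le\min\hat f-\Delta$, then*

$$\int|f-\hat f|\,d\mu(\hat f,\Delta)\ge\frac{\Delta}{2^{16}d^8}.$$

*Sketch of proof for Theorem 1.* For (a), drive three copies of the plant with the same disturbances. One follows the learner and one follows the optimal policy. The third takes the first copy's action and moves it a fraction $t$ toward the second copy's action. By convexity, it gains at least a fraction $t$ of the optimality gap. For $t$ of order $\tau/H^2$, the learner's own randomization is wide enough to test this change. The model regards the learner's policy as optimal once entropy is counted, so the gain must appear as model error.

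For (b), we apply Lemma 2 backward through the stages, losing a polynomial factor at each. The proofs are in Appendices B and C.

### B. Closed loop vs. single shot

One might expect a better algorithm to combine the polynomial constant of (a) with the rate of (b). This is impossible.

**Theorem 2 (Unavoidable regret).** *In each case below there is a class of convex systems on which every learner suffers the stated regret for some plant. The systems share known linear dynamics with bounded additive noise. They differ only in one convex stage cost, which is read with Bernoulli noise.*

*(a) For every $T\ge C$, there is such a class with $H\le C\ln T$, $d\le C\ln^3T$ and $\ln N\le C\ln^4T$ on which*

$$\mathrm{Reg}(T)\ge c\,T^{2/3}(\ln T)^{-1/3}.$$

*(b) For $H\ge2$, $d\ge(4H)^8$ and $T\ge d^{3/2}$, there is such a class with $N\le2^{dH}$ on which*

$$\mathrm{Reg}(T)\ge\tfrac1{80}\min\big\{d^{(H-1)/8}\sqrt T,\;\;d^{-1/4}T^{2/3}\big\}.$$

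*The same bounds, divided by $T$, hold for the expected suboptimality of any policy returned after $T$ episodes.*

Part (a) rules out regret $\mathrm{poly}(d,H,\ln N)\,T^\alpha$ for every $\alpha<2/3$. It also rules out sample complexity $\mathrm{poly}(d,H,\ln N)\,\varepsilon^{-\alpha}$ for every $\alpha<3$. The states have dimension at most $4dH$, so allowing polynomial dependence on that dimension does not help.

*Sketch of proof for Theorem 2.* At each stage the controller places stakes on $d$ coordinates, and the disturbance selects one of them. Each stage has a secret set of good coordinates. A reward proportional to the remaining stake is paid if every selected coordinate is good, which has probability $\rho$.

A convex penalty forces the stakes to be spread almost evenly, unless they are aligned with the secret. An informed controller therefore keeps its whole stake on the paying paths, and gains an amount of order $\rho$. An uninformed controller keeps only a fraction of order $\rho$. It sees a signal of size $\rho$ with probability $\rho$, so an episode carries information of order $\rho^3$. Appendix D gives the proof.

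## IV. Application to Input Convex Recurrent Networks

**Corollary 1.** *Let $\Theta\subset[-R,R]^W$ parameterize convex systems with a common disturbance law, and let the plant be one of them. Suppose that all $g_h$ and $c_h$ are $L$-Lipschitz in the state and in the parameter, for the maximum norm, with $L\ge2$ and $R\ge1$. Then the loop, run on a finite net of $\Theta$, satisfies Theorem 1 with $\ln N$ replaced by $CW\big(H\ln L+\ln(RT)\big)$.*

*Proof.* Both rules give $\mathrm{Lip}(\hat V_h)\le L(1+\mathrm{Lip}(\hat V_{h+1}))$, so $\mathrm{Lip}(\hat V_h)\le HL^H$. Thus $\mathcal B_h^\theta\hat V_{h+1}$ is $2HL^{H+1}$-Lipschitz in $\theta$. Take a grid of side $(2HL^{H+1}\sqrt T)^{-1}$, and choose one parameter from each cell that meets $\Theta$. This net has the stated logarithmic size. Proposition 1 applies with $\eta=T^{-1/2}$, which at most doubles its bound. The proof of Theorem 1 uses membership of the plant in $\mathcal F$ only through that proposition. ∎

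Consider the recurrent ReLU models of [1], with a disturbance of known law as an extra input. Take the memory window of past states and expanded inputs $(u,-u)$ as the state, and scale all inputs to $[-1,1]$. Let $\Theta$ consist of the parameters, bounded by $R$ and with nonnegative weights, that respect the state sets and keep the costs in $[0,1]$. If the unrolled depth is $\ell$, multiplying the layerwise bounds gives $\ln L=O(\ell\ln(2RW))$. An $\varepsilon$-optimal feedback policy for any such plant is therefore learned, in expectation, from

$$\tilde O\big(H^{11}d^2\,W\ell\,\varepsilon^{-3}\big)$$

episodes.

The sign constraint is essential, as a needle example of the kind used in [10] shows. Let $U$ be the unit ball, $s_2=\mathrm{ReLU}(2\theta^\top u_1-1)$ and $c_2=1-s_2$, with $\theta$ uniform on $\{\pm d^{-1/2}\}^d$. Each map is convex, but the cost decreases in the state. A fixed action gives $s_2\ne0$ with probability at most $e^{-d/8}$, so learning takes exponentially many episodes.

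## V. Summary and Discussion

For bounded, fully observed plants in a known class, the structure that makes predictive control convex also makes optimal feedback learnable from polynomially many trials. With polynomial constants, the optimal exponents are $T^{2/3}$ and $\varepsilon^{-3}$. The square-root rate costs a factor exponential in the horizon.

The guarantees are statistical. The loop uses exact dynamic programming and weights over the whole class, and we do not claim that either is efficient. The lower bound concerns general convex costs, and we have not shown that its costs are computed by small networks. We leave open whether ordinary batch training can replace the exponential weights.

## Appendix A. Proof of Proposition 1

Fix a stage $h$. All targets and predictions lie in $[0,H]$. For $Y\in[0,H]$, the function $z\mapsto e^{-(z-Y)^2/(2H^2)}$ is concave on $[0,H]$. By Jensen's inequality, each episode multiplies the total unnormalized weight by at most $e^{-(\hat Q_h-Y_h)^2/(2H^2)}$. The final total is at least the final weight of $M$. Therefore

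$$\sum_n(\hat Q_h-Y_h)^2\le\sum_n(\mathcal B_h^M\hat V_{h+1}-Y_h)^2+2H^2\ln N,$$

where each term is evaluated at the pair $(s_h,u_h)$ of its episode.

Given the past and this pair, $Y_h$ has mean $\mathcal B_h\hat V_{h+1}$. When we take expectations, its conditional variance cancels from the two sides. This leaves $\mathbb E\sum_n\delta_h^2\le T\eta^2+2H^2\ln N$. Sum over $h$. ∎

## Appendix B. Proof of Theorem 1(a)

### B.1 Proof of Lemma 1

Put

$$t=\frac{\tau}{2H^2},\qquad b=tH=\frac\tau{2H},\qquad\kappa=\tau d\ln\frac{25H^2}\tau .$$

Write $(P_hf)(s,u)=\mathbb Ef(g_h(s,u,w_h))$ for the plant's transition operator.

**Entropy.** Let $I_h(s)=\tau\int\pi_h\ln\pi_h\,d\lambda$. Then $I_h\ge0$ and $\hat V_h=\mathbb E_{\pi_h}\hat Q_h+I_h$.

Let $\hat u$ minimize $\hat Q_h(s,\cdot)$. The set $(1-t)\hat u+tU$ has $\lambda$-measure $t^d$. On it, $\hat Q_h(s,\cdot)$ exceeds its minimum by at most $tH$. Hence

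$$\tau\ln\pi_h\le\hat V_h-\min_u\hat Q_h\le tH+\tau d\ln(1/t).$$

Since $-\ln(1-t)\le2t$ and $2e^{5/2}<25$, it follows that

$$tI_h(s)-\tau d\ln(1-t)\le t\kappa. \tag{1}$$

**Accumulated errors.** Set $m_{H+1}=R_{H+1}=0$ and define

$$q_h=\delta_h+P_hm_{h+1},\qquad m_h=\mathbb E_{\pi_h}q_h,\qquad R_h=\mathbb E_{\pi_h}\Big[\tfrac H\tau q_h^2+e^{1/H}P_hR_{h+1}\Big].$$

Thus $q_h$ is the conditional expectation of $\sum_{j\ge h}\delta_j$ given $(s_h,u_h)$. By Cauchy–Schwarz, $\mathbb E^\pi q_h^2\le H\mathcal E$. Unrolling the recursions gives

$$R_1(s_1)\le\frac{eH^3}\tau\mathcal E,\qquad \hat V_1(s_1)-m_1(s_1)=J(\pi)+\mathbb E^\pi\sum_hI_h(s_h)\ge J(\pi). \tag{2}$$

**A three-point inequality.** We claim that whenever $x,s,y\in S_h$ satisfy $x\le(1-t)s+ty$,

$$\hat V_h(x)-(1-t)\hat V_h(s)-tV_h^*(y)\le m_h(x)-(1-t)m_h(s)+R_h(x)+R_h(s)+(H+1-h)t\kappa. \tag{3}$$

This is trivial for $h=H+1$. Assume it for $h+1$.

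Let $u^*$ be an optimal action at $y$. Draw $u\sim\pi_h(\cdot|s)$ and put $v=(1-t)u+tu^*$. The $\lambda$-density $\alpha$ of $v$ satisfies

$$\tau\int\alpha\ln\alpha\,d\lambda=I_h(s)-\tau d\ln(1-t).$$

Write $\mathrm{KL}$ for the relative entropy of $\alpha$ with respect to $\pi_h(\cdot|x)$. The definition of $\pi_h$ gives

$$\hat V_h(x)=\mathbb E\hat Q_h(x,v)+\tau\int\alpha\ln\alpha\,d\lambda-\tau\,\mathrm{KL}.$$

By (1), the left side of (3) is therefore at most

$$\mathbb ED-\tau\,\mathrm{KL}+t\kappa,\qquad\text{where } D=\hat Q_h(x,v)-(1-t)\hat Q_h(s,u)-tV_h^*(y). \tag{4}$$

We bound $D$ in two ways. First, $\hat Q_h$ is admissible and $V_h^*\ge0$, so $D\le t\hat Q_h(y,u^*)\le b$.

Second, the plant is convex. For every $w$,

$$g_h(x,v,w)\le(1-t)g_h(s,u,w)+tg_h(y,u^*,w),$$

and the same inequality holds for $c_h$. Substitute $\hat Q_h=\delta_h+c_h+P_h\hat V_{h+1}$ and $V_h^*(y)=(c_h+P_hV^*_{h+1})(y,u^*)$ into $D$. Apply (3) at stage $h+1$ for each $w$. This yields $D\le X(v)+Z(u)+(H-h)t\kappa$, where

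$$X(v)=(q_h+P_hR_{h+1})(x,v),\qquad Z(u)=\big(-(1-t)q_h+P_hR_{h+1}\big)(s,u).$$

Combining the two bounds gives

$$D-(H-h)t\kappa\le\min\{b,X+Z\}\le\min\{X,2b\}+\max\{Z,-b\}. \tag{5}$$

The last step is immediate if $X\le2b$. Otherwise its right side is at least $b$.

For the first term in (5), let $\psi(z)=\tau(e^{\min\{z,2b\}/\tau}-1)$. Since $2b/\tau=1/H$, the function $\psi$ is $e^{1/H}$-Lipschitz. Also $\psi(z)\le z+z^2/\tau$ for all $z$. For $z\le 2b$ this follows from $e^r\le1+r+r^2$, valid for $r\le1$, and beyond $2b$ the function $\psi$ is constant. The Gibbs variational inequality and $\ln r\le r-1$ now give

$$\mathbb E\min\{X(v),2b\}-\tau\,\mathrm{KL}\le\mathbb E_{\pi_h(\cdot|x)}\psi(X)\le\mathbb E_{\pi_h(\cdot|x)}\Big[q_h+\frac{q_h^2}\tau+e^{1/H}P_hR_{h+1}\Big]\le m_h(x)+R_h(x).$$

For the second term, use $\max\{z,-b\}\le z+z^2/(4b)$ with $z=-(1-t)q_h$. Since $P_hR_{h+1}\ge0$ and $1/(4b)\le H/\tau$,

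$$\mathbb E\max\{Z(u),-b\}\le-(1-t)m_h(s)+R_h(s).$$

Inserting these two estimates into (4) and (5) proves (3).

**Conclusion.** Take $h=1$ and $x=s=y=s_1$ in (3), and divide by $t$. By (2),

$$J(\pi)-J^*\le H\kappa+\frac{2R_1(s_1)}t\le H\kappa+\frac{4eH^5}{\tau^2}\mathcal E .$$

Since $4e<11$, this is the lemma. ∎

### B.2 Choice of temperature

Lemma 1 and Proposition 1 give

$$\mathrm{Reg}(T)\le THd\tau\ln\frac{25H^2}\tau+\frac{22H^8\ln N}{\tau^2}.$$

Let $\tau_*=(H^7\ln N/(dT))^{1/3}$. If $\tau_*\le1$, take $\tau=\tau_*$. The logarithm is then $O(\ln(2dT))$, and the stated bound follows. If $\tau_*>1$, it follows from $\mathrm{Reg}(T)\le TH\le THd\tau_*$. ∎

## Appendix C. Proof of Theorem 1(b)

### C.1 Proof of Lemma 2

Normalize $\min\hat f=0$. Put

$$\sigma=\frac\Delta{16d^3},\qquad\beta=\frac1{8d^2},\qquad\zeta=|f-\hat f|,\qquad\eta=\int\zeta\,d\mu(\hat f,\Delta).$$

The set $K=\{\hat f\le\sigma\}$ has nonempty interior. We use the classical fact that a convex body with centroid $\bar x$ satisfies $-(K-\bar x)\subset d(K-\bar x)$ [22]. It implies $K-K\subset(d+1)(K-\bar x)$.

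Let $x^*$ minimize $f$, and let $y$ be uniform on $K$. For $0\le t<1$, the point $v=(1-t)y+tx^*$ is uniform on $K_t=(1-t)K+tx^*$. The probability that $v\notin K$ is continuous in $t$ and vanishes at $t=0$. Fix the largest $t\in[0,\beta/d]$ for which this probability is at most $\beta$.

**The point $v$ lies in $K^+$.** The total variation distance between $y$ and $v$ is

$$\beta'=1-(1-t)^d\,\Pr(v\in K)\le2\beta .$$

Their means differ by $z=t(x^*-\bar x)$. So $z=\beta'(a-a')$ for some $a\in K_t$ and $a'\in K$. Since $K_t\subset z+K$, we obtain

$$z\in\frac{\beta'}{1-\beta'}(K-K)\subset4\beta(d+1)(K-\bar x)\subset\tfrac1d(K-\bar x).$$

Together with $K_t\subset U$, this shows that $K_t\subset K^+$.

We have $\mathrm{vol}\,K^+\le e\,\mathrm{vol}\,K$. Relative to the uniform law on $K^+$, the densities of $y$ and $v$ are thus at most $e<3$ and $e/(1-\beta)<4$. Since $r(y)=y$,

$$\zeta(\hat x)+\mathbb E\zeta(y)+\mathbb E\zeta(r(v))\le2\eta+6\eta+8\eta=16\eta. \tag{6}$$

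**Case 1: $t=\beta/d$.** Here $t\Delta=2\sigma$, so

$$f(v)\le(1-t)f(y)-2\sigma\le\zeta(y)-\sigma .$$

With probability at least $1/2$ we have $v\in K$, and then $f(v)\ge-\zeta(r(v))$. By (6), $\sigma/2\le16\eta$.

**Case 2: $t<\beta/d$.** Here $\Pr(v\notin K)=\beta$. Put $\alpha=\beta/(2d)$. On the set $\hat x+(1-\alpha)(K-\hat x)$ we have $\hat f\le(1-\alpha)\sigma$. This set contains $y$ with probability $(1-\alpha)^d\ge1-\beta/2$.

So with probability at least $\beta/2$, both $v\notin K$ and $\hat f(y)\le(1-\alpha)\sigma$. On this event $\hat f(r(v))=\sigma$. Since $f(v)\le f(y)$, we also have

$$f(r(v))\le\max\{f(\hat x),f(y)\}\le(1-\alpha)\sigma+\zeta(\hat x)+\zeta(y).$$

Hence $\alpha\sigma\le\zeta(\hat x)+\zeta(y)+\zeta(r(v))$ on this event. By (6), $\alpha\beta\sigma/2\le16\eta$.

In both cases $\eta\ge\sigma/(2^{12}d^5)=\Delta/(2^{16}d^8)$. ∎

### C.2 Backward induction

Take $\epsilon_0=\sqrt{(\ln N)/T}$. We may assume $\epsilon_0<1$, since otherwise $\mathrm{Reg}(T)\le TH\le H\sqrt{T\ln N}$.

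Consider the level-set rule started at stage $h$, in state $s$, with tolerance $\epsilon$. Let $J_h^\epsilon(s)$ be its expected remaining cost on the plant. Let $\mathcal E_h^\epsilon(s)$ be the expected value of $\sum_{i\ge h}\delta_i^2$.

The expected value of $\sum_{i\ge h}(\hat Q_i-\hat V_i)$ is at most $4\epsilon$. Indeed, given level $j$, the current stage contributes at most $2^j\epsilon$. By induction the later stages contribute at most $4\cdot2^j\epsilon/\Lambda\le2^j\epsilon$. Finally, $\sum_j\omega_j2^j\le\pi^2/6<2$.

By telescoping, $J_h^\epsilon-\hat V_h$ is the expected value of $\sum_{i\ge h}(\hat Q_i-\hat V_i-\delta_i)$. Using $|\delta_i|\le\epsilon/H+H\delta_i^2/\epsilon$, we get

$$V_h^*-\hat V_h\le J_h^\epsilon-\hat V_h\le5\epsilon+\frac H\epsilon\mathcal E_h^\epsilon. \tag{7}$$

Put $L_0=1+\log_2(H\Lambda^H/\epsilon_0)$ and $A_h=H(\Lambda L_0)^{2(H+1-h)}$. We claim that

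$$|\hat V_h-V_h^*|\le5\epsilon+\frac{A_h}\epsilon\mathcal E_h^\epsilon\qquad\text{for all }\epsilon\ge\epsilon_0\Lambda^{1-h}. \tag{8}$$

This is trivial for $h=H+1$. Assume it for $h+1$. By (7), it remains to treat a state $s$ where $G=\hat V_h(s)-V_h^*(s)$ exceeds $\epsilon$.

Choose $j\ge0$ such that $\Delta=2^j\epsilon$ satisfies $\Delta\le G<2\Delta$. Since $G\le H$, we have $j+1\le L_0$, and so $\omega_j\ge\epsilon/(2\Delta L_0^2)$. Put $\epsilon'=\Delta/\Lambda$. Let $\mathcal E'$ be the expected remaining squared error, including stage $h$, given that level $j$ is drawn. Then $\omega_j\mathcal E'\le\mathcal E_h^\epsilon(s)$.

Apply Lemma 2 to $\hat Q_h(s,\cdot)$ and $Q_h^*(s,\cdot)$, and then (8) at stage $h+1$ with tolerance $\epsilon'$. With expectations conditional on level $j$,

$$12\epsilon'\le\mathbb E|\hat Q_h-Q_h^*|\le\mathbb E|\delta_h|+\mathbb E|\hat V_{h+1}-V^*_{h+1}|\le6\epsilon'+\frac{A_{h+1}}{\epsilon'}\mathcal E'.$$

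The last step also uses $|\delta_h|\le\epsilon'+\delta_h^2/\epsilon'$. Therefore

$$\frac{6\Delta^2}{\Lambda^2}\le A_{h+1}\mathcal E'\le A_{h+1}\frac{2\Delta L_0^2}\epsilon\,\mathcal E_h^\epsilon(s).$$

Thus $G<2\Delta\le A_h\mathcal E_h^\epsilon(s)/\epsilon$, which proves (8).

At stage 1, (7) and (8) give $J(\pi)-J^*\le10\epsilon_0+2A_1\mathcal E/\epsilon_0$. By Proposition 1,

$$\mathrm{Reg}(T)\le\big(10+4H^4(\Lambda L_0)^{2H}\big)\sqrt{T\ln N}.$$

Since $L_0\le CH\ln(2dT)$, the theorem follows. ∎

## Appendix D. Proof of Theorem 2

**Lemma 3.** *Let $k\ge1$, $0<p<1$ and $\rho=p^k\le1/32$. Suppose that*

$$d\ge\frac{2k^2}{p^2}\ln\frac{16k^3}{p^2\rho^3},\qquad T\ge\frac{4k^2}{p^2\rho^3}. \tag{9}$$

*Then there is a class of at most $2^{dk}$ systems of the kind described in Theorem 2, with horizon $k+1$, on which every learner has $\mathrm{Reg}(T)\ge\frac1{80}\sqrt{T/\rho}$ for some plant. The same bound divided by $T$ holds for the expected suboptimality of a returned policy.*

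### D.1 The systems

Let $U=[0,1]^d$. In this appendix $\langle x,y\rangle=\frac1d\sum_ix(i)y(i)$, and $\|\cdot\|$ is the associated norm. The all-ones vector $\mathbf 1$ has norm one. Put

$$\gamma=\frac p{2k},\qquad\beta=ke^{-2\gamma^2d},\qquad a=\frac1{20\gamma\sqrt{T\rho^3}}.$$

Condition (9) says that $4\beta\le\gamma^2\rho^3$ and $a\le1/20$.

At each stage $h\le k$, an index $i_h$ is drawn uniformly from $\{1,\dots,d\}$ after $u_h$ is chosen. Define the stakes $z_1=1$ and $z_{h+1}=u_h(i_h)$.

The unknown parameter is $\chi=(\chi_1,\dots,\chi_k)$, with $\chi_h\in\{0,1\}^d$. Under the prior, its entries are independent Bernoulli$(p)$ variables. Define

$$\Gamma_{\chi_h}(v)=\max\big\{\langle\sigma,v\rangle:\ \|\sigma\|\le1,\ \langle\sigma,\chi_h-p\mathbf 1\rangle\le\gamma\big\}.$$

This function is convex. It satisfies $0\le\Gamma_{\chi_h}(v)\le\|v\|$ and $\Gamma_{\chi_h}(\chi_h-p\mathbf 1)\le\gamma$.

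For fixed $v\ne0$, it equals $\|v\|$ whenever $\sigma=v/\|v\|$ is feasible. By Hoeffding's inequality, every fixed $v$ therefore satisfies

$$\Pr_\chi\big(\Gamma_{\chi_h}(v)\ne\|v\|\big)\le e^{-2\gamma^2d}. \tag{10}$$

For $u=(u_1,\dots,u_k)$ and $i=(i_1,\dots,i_k)$, set

$$\Phi_\chi(u;i)=\max\Big\{-\gamma z_{k+1},\ \max_{h\le k}\big[\Gamma_{\chi_h}(u_h-pz_h\mathbf 1)-2\gamma z_h\big]\Big\}.$$

Call $i$ *paying* if $\chi_h(i_h)=1$ for every $h$. Let $\Psi_\chi=\Phi_\chi$ if $i$ is paying, and $\Psi_\chi=\max\{\Phi_\chi,0\}$ otherwise. For fixed $i$ the stakes are affine in $u$. So $\Psi_\chi(\cdot\,;i)$ is continuous and convex, with values in $[-1,1]$.

The cost at stage $k+1$ is $\frac12+a\Psi_\chi$, and its reading is Bernoulli. All other costs are zero.

We check that this is a convex system. Stage $h$ appends $u_h$, the basis vector $e_{i_h}$, and their negatives to the state. These dynamics are linear, with bounded additive noise, and do not depend on $\chi$. In the state sets, let each slot for a basis vector range over the probability simplex. Extend the cost to simplex points $w_1,\dots,w_k$ by replacing $\Psi_\chi$ with

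$$\max\Big\{-1,\ \max_i\Big[\Psi_\chi(u;i)-2\sum_{h\le k}\big(1-w_h(i_h)\big)\Big]\Big\}.$$

This function is continuous and jointly convex, with values in $[-1,1]$. It equals $\Psi_\chi(u;i)$ when $w_h=e_{i_h}$ for all $h$. Monotonicity holds trivially, because the state contains its own negative.

### D.2 An informed controller

Play $u_h=z_h\chi_h$. Then every $z_h$ is $0$ or $1$, and the $h$-th bracket in $\Phi_\chi$ is at most $-\gamma z_h$. So $\Psi_\chi=-\gamma$ on paying sequences and $\Psi_\chi=0$ on the others.

Let $\rho_\chi=\prod_h\langle\mathbf 1,\chi_h\rangle$ be the probability of a paying sequence. We have shown that

$$J^*_\chi\le\tfrac12-a\gamma\rho_\chi. \tag{11}$$

By Hoeffding's inequality, with prior probability at least $1-\beta$, every factor of $\rho_\chi$ is at least $p-\gamma$. In that case

$$\rho_\chi\ge\rho\Big(1-\frac1{2k}\Big)^k\ge\frac\rho2. \tag{12}$$

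### D.3 An uninformed controller

Define $\Phi_0$ like $\Phi_\chi$, with $\|\cdot\|$ in place of every $\Gamma_{\chi_h}$. Put $\Psi_0=\max\{\Phi_0,0\}$ and $\Phi_0^-=\max\{-\Phi_0,0\}$. The *reference system* has cost $\frac12+a\Psi_0$.

Fix $(u,i)$. By (10), $\Phi_\chi=\Phi_0$ outside an event of prior probability at most $\beta$. When they are equal, $\Psi_0-\Psi_\chi$ equals $\Phi_0^-$ if $i$ is paying, and zero otherwise. The prior probability that $i$ is paying is $\rho$. Hence

$$\mathbb E_\chi|\Psi_\chi-\Psi_0|^m\le\rho\,(\Phi_0^-)^m+4\beta\qquad(m=1,2). \tag{13}$$

Now run any policy that is independent of $\chi$. Let $E_h$ be the event that $\|u_j-pz_j\mathbf 1\|\le2\gamma z_j$ for all $j\le h$. This event is determined before $i_h$ is drawn, and on it $\|u_h\|\le p(1+1/k)z_h$. Since $i_h$ is uniform,

$$\mathbb E\big[z_{h+1}^2\mathbb 1_{E_h}\big]=\mathbb E\big[\|u_h\|^2\mathbb 1_{E_h}\big]\le p^2(1+1/k)^2\,\mathbb E\big[z_h^2\mathbb 1_{E_{h-1}}\big].$$

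Also $\Phi_0^-\le\gamma z_{k+1}\mathbb 1_{E_k}$. Iterating gives $\mathbb E(\Phi_0^-)^2\le e^2\gamma^2\rho^2$. Averaging (13) over the trajectory, we obtain

$$\mathbb E|\Psi_\chi-\Psi_0|^2\le9\gamma^2\rho^3,\qquad\mathbb E|\Psi_\chi-\Psi_0|\le3\gamma\rho^2. \tag{14}$$

### D.4 Proof of Lemma 3

Draw $\chi$ from the prior. Let $\mathbb P_1$ be the joint law of $\chi$, the learner's random seed and the $T$ episodes when the plant is $\chi$. Let $\mathbb P_0$ be this law when the plant is the reference system. Under $\mathbb P_0$, the learner's policies are independent of $\chi$.

The two laws differ only through the Bernoulli readings, whose means lie in $[0.45,0.55]$. For such means, the relative entropy is at most five times their squared difference. The chain rule and (14) give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le45\,Ta^2\gamma^2\rho^3=\tfrac{45}{400}.$$

By Pinsker's inequality, the total variation distance is less than $1/4$.

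Let

$$X=\frac1T\sum_{n=1}^T\mathbb E^{\pi^n}|\Psi_\chi-\Psi_0|.$$

The inner expectation is over a fresh trajectory of $\pi^n$, with $\chi$ held fixed. Since $\Psi_0\ge0$, (11) shows that the average suboptimality of the $T$ policies is at least $a(\gamma\rho_\chi-X)$. It is also nonnegative. So it is at least $a\gamma\rho F/2$, where

$$F=\mathbb 1\{\rho_\chi\ge\rho/2\}\cdot\max\Big\{1-\frac{2X}{\gamma\rho},\,0\Big\}\in[0,1].$$

By (12) and (14), $\mathbb E_0F\ge1-\beta-6\rho\ge3/4$. Hence $\mathbb E_1F\ge1/2$. The regret averaged over the prior is therefore at least

$$\frac{Ta\gamma\rho}4=\frac1{80}\sqrt{T/\rho},$$

and some $\chi$ attains this value. For a returned policy, define $X$ using that policy alone and repeat the argument. ∎

### D.5 Choice of parameters

**Part (a).** Take $p=1/2$. Let $k$ be the largest integer with $16k^28^k\le T$, and let $d=\lceil8k^2\ln(64k^38^k)\rceil$. For $T\ge C$ we have $k\ge5$, so Lemma 3 applies. Here $k=O(\ln T)$, $d=O(k^3)$ and $\ln N=O(k^4)$. Maximality of $k$ gives $1/\rho=2^k\ge c\,(T/\ln^2T)^{1/3}$, which yields the stated bound.

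**Part (b).** Take $p=d^{-1/4}$, so that $p\le1/64$. Let $k$ be the largest integer in $[1,H-1]$ with $d^{3(k+1)/4}\le T$. It exists because $T\ge d^{3/2}$.

The second condition in (9) holds because $4k^2\le d^{1/4}$. In the first condition, the logarithm is at most $3k\ln d\le24kd^{1/8}$. Its right side is thus at most $48k^3d^{5/8}$, which is at most $d$ because $d\ge(4H)^8$.

Pad the horizon to $H$ with stages of zero cost. Lemma 3 gives $\mathrm{Reg}(T)\ge d^{k/8}\sqrt T/80$. If $k=H-1$, this is the first term of the minimum. Otherwise $d^{3(k+2)/4}>T$, so $d^{k/8}>d^{-1/4}T^{1/6}$, which gives the second term. ∎
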